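# The Lossless Voltage Bound under Droop Control in Radial Grids: Exact Test, Least Offset, and Sharp Gain Limits

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Convex Optimal Power Flow (OPF) formulations often impose the upper voltage limit on the lossless (LinDistFlow) voltage, which bounds the AC voltage when injections are fixed. Under P-V and Q-V droop control this bound can fail. This paper determines when it survives and how to repair it. We consider balanced radial grids with positive line resistances and reactances, no line shunts, loads of either sign, and nonincreasing local droop curves whose slopes lie in prescribed polygons of bounded vertex count. As a first contribution, we give a necessary and sufficient test for the bound to hold for all loads and all such curves. It takes O(n² log n) arithmetic operations for n buses. As a second contribution, we characterize the constant offsets of the lossless model that restore the bound for given current limits below the short-circuit level. One of these offsets gives the lowest bound simultaneously at every bus, for every load and every admissible curve. Furthermore, we find the exact loop gain up to which the bound holds on all feeders with a given range of R/X ratios. Finally, we show that one droop type amplifies the linearization error by at most a constant depending on this range, whereas the two types together can amplify it exponentially in the feeder depth, at a rate that we determine. The existence and stability of AC equilibria are not addressed.**

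*Index Terms*— **droop control, LinDistFlow, M-matrices, optimal power flow (OPF), radial power grids.**

## I. Introduction

Overvoltage limits the renewable generation that a distribution network can host. Inverters mitigate it with Volt/Watt (P-V) and Volt/Var (Q-V) droop curves. These curves are commonly analysed and designed on the lossless approximation of the DistFlow equations [2], so it matters whether a voltage limit met by the lossless model is also met by the AC grid.

The literature treats the gap between the two models in three main ways: I) working within the linear model, II) assuming that its error is bounded, and III) proving that its error has a favourable sign. The first approach is used for the analysis and design of Q-V curves in [3], [4], and for closed-loop flexibility margins in [5]. The second is used for combined P-V and Q-V control in [6].

The third approach is the basis of several convex OPF formulations. For fixed injections, the lossless voltage $\hat v$ is an upper bound on the AC voltage $v$ [7, Lemma 1]. The authors of [8] extend this to line capacitances under a norm condition. Recent work studies the bound in three-phase networks with transformers and constant-power buses [9], and the monotonicity of AC voltages in the injections [10]. Where sensitivities have mixed signs, [11] splits them into positive and negative parts and uses bounds on the currents.

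The closest work is that of Sekhavatmanesh, Ferrari-Trecate, and Mastellone [1], who model a droop unit as a constant-power source in parallel with a constant impedance. They obtain $v=\hat v-\mathbf Df$, where $f$ is the vector of squared currents. Their Modified Augmented Relaxed OPF (MAR-OPF) then assumes a norm condition and the sign condition $\mathbf D\ge0$ [1, (8.a), (8.b)]. The sign argument of [8] is unavailable here, because a droop and a capacitance respond to voltage with opposite signs. In [1], the sign condition is checked numerically along a one-parameter family of slopes. However, $\mathbf D$ changes whenever a unit enters a deadband, saturates, or starts to curtail. One design therefore involves exponentially many matrices.

We ask when the lossless closed loop bounds the AC closed loop for *all* curves with given slope limits, and what the least repair is when it does not. For balanced radial grids without line shunts, monotone local curves, and unrestricted loads, we show that:

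- the bound holds if and only if one explicit $n\times n$ matrix is nonnegative (Theorem I);
- for given current limits, there is a unique least conservative constant offset that makes the bound valid (Theorem II);
- the bound holds up to an explicit and sharp loop gain, which depends only on the range of R/X ratios (Theorem III);
- the worst-case amplification of the linearization error has order $(\rho_+/\rho_-)^{d/2}$ for depth $d$ and R/X ratios in $[\rho_-,\rho_+]$, but is bounded independently of $d$ for a single droop type (Theorem IV).

The key step is that one matrix turns all the closed-loop matrices into M-matrices. Such multipliers are known from the theory of hidden Minkowski matrices [12], [13] and its extension to families with independently varying columns [14]. Reductions to finitely many extreme matrices are likewise classical in interval analysis [15]. Our contribution at this step is to show that every radial feeder has such a multiplier, whatever the slopes, and to construct it by sweeps of the tree.

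Section II presents the model and two lemmas. Section III gives the test and the least offset. Section IV derives the gain limits and error bounds. Section V contains numerical illustrations, and section VI concludes.

## II. Closed-loop formulation

### A. Notations

The slack bus has index 0 and squared voltage $v_0>0$. The other buses form $\mathcal L=\{1,\dots,n\}$. Line $l$ joins bus $up(l)$ to bus $l$, and $ch(l)$ is the set of children of $l$. Subtrees of the slack bus do not interact, so we assume that bus 1 is its only child. For $k,l\in\mathcal L$, we write $k\preceq l$ if $k$ is on the path from the slack bus to $l$, including $k=l$.

Complex numbers are identified with vectors of $\mathbb R^2$, with inner product $\langle\cdot,\cdot\rangle$ and components $\sigma=(\sigma^p,\sigma^q)$. Line impedances are $z_l=(r_l,x_l)$ with $r_l,x_l>0$, and $\rho_l=r_l/x_l$. The common-path impedances are

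$$Z_{kl}=(R_{kl},X_{kl})=\sum_{m\preceq k,\ m\preceq l}z_m,\qquad Z_{k0}=0. \tag{1}$$

Inequalities between vectors or matrices are entrywise. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. The all-ones vector is $\mathbf 1$, and $e_m$ is the $m$-th unit vector.

### B. AC and lossless equilibria

Each bus has a constant load $s_l\in\mathbb R^2$ and a droop curve $s^g_l:\mathbb R\to\mathbb R^2$, which maps its squared voltage to its injection. Each bus also has a slope set $\mathcal Y_l\subset\mathbb R^2_{\ge0}$. This is a nonempty compact convex polygon, possibly a point or a segment. Let $\mathcal Y=\prod_l\mathcal Y_l$. The curves are *admissible* if

$$-\frac{s_l^g(a)-s_l^g(b)}{a-b}\in\mathcal Y_l\qquad\text{for all } l \text{ and all } a\ne b. \tag{2}$$

The model of [1] corresponds to $\mathcal Y_l=[0,\alpha_l^p]\times\{\alpha_l^q\}$. Deadbands and saturation are covered by $\mathcal Y_l=[0,\alpha_l^p]\times[0,\alpha_l^q]$. An uncontrolled bus has $\mathcal Y_l=\{0\}$.

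An *AC equilibrium* is a solution $(S,v,f)$, with $v>0$, of

$$S_l=s_l-s_l^g(v_l)+\sum_{m\in ch(l)}S_m+z_lf_l, \tag{3.a}$$

$$v_l=v_{up(l)}-2\langle z_l,S_l\rangle+|z_l|^2f_l, \tag{3.b}$$

$$f_l\,v_{up(l)}=|S_l|^2. \tag{3.c}$$

Eliminating $S$ from (3.a) and (3.b) gives

$$v_k=v_0-2\sum_l\langle Z_{kl},s_l-s_l^g(v_l)\rangle-(\mathbf D^0f)_k,\qquad \mathbf D^0_{km}=\langle z_m,Z_{km}+Z_{k,up(m)}\rangle>0. \tag{4}$$

The *lossless equilibrium with offset* $\delta\in\mathbb R^n$ is the solution $\hat v=\hat v(\delta)$ of

$$\hat v_k=v_0-2\sum_l\langle Z_{kl},s_l-s_l^g(\hat v_l)\rangle+\delta_k. \tag{5}$$

In branch form, the offset adds the constant $\delta_l-\delta_{up(l)}$, with $\delta_0=0$, to the lossless voltage equation of line $l$.

We call the feeder, together with $\mathcal Y$, *conservative* if $v\le\hat v(0)$ for all loads, all admissible curves, and all AC equilibria. For $y\in\mathcal Y$, define

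$$\mathbf A(y)_{kl}=\mathbf I_{kl}+2\langle Z_{kl},y_l\rangle,\qquad \mathbf D(y)=\mathbf A(y)^{-1}\mathbf D^0. \tag{6}$$

The lemmas below show that $\mathbf D(y)$ and $\hat v(\delta)$ are well defined. The matrix $\mathbf D(y)$ is the matrix $\mathbf D$ of [1] for the slopes $y$. The norm condition of [1] is $\|\mathbf A(y)-\mathbf I\|_F<1$.

### C. Worst-case sensitivities

Starting from the leaves, the usual ladder reduction defines

$$W_l(y)=y_l+\sum_{m\in ch(l)}Y_m(y),\qquad Y_l(y)=\frac{W_l(y)}{1+2\langle z_l,W_l(y)\rangle}. \tag{7}$$

Both vectors are nonnegative. For $\sigma\in\mathbb R^2$, let

$$h_l(\sigma)=\max_{y_l\in\mathcal Y_l}\langle\sigma,y_l\rangle,\qquad \varphi_l(\sigma)=\max_{y\in\mathcal Y}\langle\sigma,Y_l(y)\rangle. \tag{8}$$

Now fix a bus $i$. Set $\sigma_0=0$, $c_1=1$, and $\sigma_1=2z_1$. Moving away from the root, for $l\ne1$ and $k=up(l)$, set

$$c_l=\begin{cases}c_k+h_k(\sigma_k)+\sum_{m\in ch(k)\setminus\{l\}}\varphi_m(\sigma_k),& l\preceq i,\\ -\varphi_l(\sigma_k),& l\not\preceq i,\end{cases}\qquad \sigma_l=\sigma_k+2c_lz_l. \tag{9}$$

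The dependence of $c_l$ and $\sigma_l$ on $i$ is left implicit. This sweep defines row $i$ of a matrix $\boldsymbol\Omega$, and hence a matrix $\mathbf K$:

$$\boldsymbol\Omega_{il}=c_l-\sum_{m\in ch(l)}c_m,\qquad \mathbf K=\boldsymbol\Omega\mathbf D^0. \tag{10}$$

Up to a positive factor, $\sigma_l$ is the closed-loop sensitivity of voltage $i$ to an injection at bus $l$, for the slopes $y^{(i)}$ of the next lemma.

**Lemma I:**

1) For every $y\in\mathcal Y$, the matrix $\mathbf M(y)=\boldsymbol\Omega\mathbf A(y)$ is invertible and $\mathbf M(y)^{-1}\ge0$. In particular, $\boldsymbol\Omega$ and $\mathbf A(y)$ are invertible.

2) For every $i$, there are a vertex $y^{(i)}$ of $\mathcal Y$ and a number $\lambda_i$ such that $e_i^T\mathbf A(y^{(i)})^{-1}=\lambda_i^{-1}e_i^T\boldsymbol\Omega$. Moreover, $1\le c_l\le\lambda_i$ for $l\preceq i$.

3) For all $m$, and for all $l\not\preceq i$,

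$$\mathbf K_{im}=\tfrac12\langle z_m,\sigma_m+\sigma_{up(m)}\rangle,\qquad -c_l=\max_{y\in\mathcal Y}\langle\sigma_l,W_l(y)\rangle. \tag{11}$$

4) If each $\mathcal Y_l$ has a bounded number of vertices, then $\boldsymbol\Omega$ and $\mathbf K$ can be computed in $O(n^2\log n)$ arithmetic operations.

The proof is given in Appendix I. Item 1 shows that the norm condition of [1] is not needed for invertibility when the slopes are nonnegative. For Q-V droop alone, invertibility is also shown in [5, Proposition 1].

Let $\mathcal B=\{f:0\le f_l\le4v_0/|z_l|^2\}$. This box allows each line twice its short-circuit current $\sqrt{v_0}/|z_l|$.

**Lemma II:**

1) For all loads, admissible curves, and offsets, (5) has exactly one solution.

2) For every AC equilibrium and all offsets $\delta,\delta'$, there are $y,y'\in\mathcal Y$ such that

$$\hat v(\delta)-v=\mathbf A(y)^{-1}(\delta+\mathbf D^0f)=\mathbf M(y)^{-1}(\boldsymbol\Omega\delta+\mathbf Kf), \tag{12.a}$$

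$$\hat v(\delta)-\hat v(\delta')=\mathbf M(y')^{-1}\boldsymbol\Omega(\delta-\delta'). \tag{12.b}$$

Identity (12.b) holds whether or not an AC equilibrium exists.

3) For every $y\in\mathcal Y$ and $f\in\mathcal B$, there are loads, affine admissible curves, and an AC equilibrium with squared currents $f$ and $v=v_0\mathbf 1$, for which (12.a) holds with this $y$ and every $\delta$.

**Proof:** Write (5) as $\Phi(\hat v)=\delta$, so that (4) reads $\Phi(v)=-\mathbf D^0f$. For any $u,u'\in\mathbb R^n$, condition (2) gives $\Phi(u)-\Phi(u')=\mathbf A(y)(u-u')$ for some $y\in\mathcal Y$. Here $y_l$ is the secant slope in (2), or any point of $\mathcal Y_l$ if $u_l=u_l'$.

Since $\mathcal Y$ is compact, $\mathbf A(y)$ and its inverse are uniformly bounded. Thus $\Phi$ is continuous and injective, and its image is closed. The image is also open by invariance of domain, so $\Phi$ is a bijection. This proves item 1, and the difference formula proves item 2.

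For item 3, take $v=v_0\mathbf 1$, $s^g_l(a)=-(a-v_0)y_l$, and

$$S_l=\frac{f_l}{2}z_l+\sqrt{\frac{v_0f_l}{|z_l|^2}-\frac{f_l^2}{4}}\;(-x_l,r_l).$$

Then $2\langle z_l,S_l\rangle=|z_l|^2f_l$ and $|S_l|^2=v_0f_l$, which give (3.b) and (3.c). Define the loads by (3.a). All secant slopes at bus $l$ equal $y_l$. ∎

## III. Exact test and least offset

### A. Validity of the lossless bound

**Theorem I:** The following statements are equivalent:

a) the feeder is conservative;

b) $\mathbf D(y)\ge0$ for every $y\in\mathcal Y$;

c) $\mathbf K\ge0$.

If $\mathbf K_{im}<0$, then $v_i>\hat v_i(0)$ for suitable loads and admissible curves, at AC equilibria with a flat voltage profile and arbitrarily small currents.

**Proof:** Since $\mathbf D(y)=\mathbf M(y)^{-1}\mathbf K$, c) implies b). Since $f\ge0$, b) and (12.a) imply a). Suppose that $\mathbf K_{im}<0$. Apply item 3 of Lemma II with $y=y^{(i)}$ and $f=\varepsilon e_m$, where $\varepsilon>0$ is small. By item 2 of Lemma I,

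$$\hat v_i(0)-v_i=\varepsilon\mathbf K_{im}/\lambda_i<0.$$

Hence a) implies c). ∎

For the model of [1], the vertices of $\mathcal Y$ are the on/off patterns of the P-V regulators. Each $y^{(i)}$ is such a pattern. Therefore $\mathbf K\ge0$ is exactly equivalent to the sign condition holding for all of the up to $2^n$ patterns.

### B. Least conservative offset

Let $\mathcal F\subseteq\mathcal B$ be nonempty and compact, for example the set allowed by the line ampacities. An offset $\delta$ is *valid* if $v\le\hat v(\delta)$ for all loads, all admissible curves, and all AC equilibria with $f\in\mathcal F$. Define

$$\mu_i=\max_{f\in\mathcal F}\,(-\mathbf Kf)_i,\qquad \delta^*=\boldsymbol\Omega^{-1}\mu. \tag{13}$$

**Theorem II:**

1) An offset $\delta$ is valid if and only if $\boldsymbol\Omega\delta\ge\mu$.

2) The offset $\delta^*$ is valid, and $\hat v(\delta^*)\le\hat v(\delta)$ for every valid $\delta$, all loads, and all admissible curves. It is the only offset with these properties.

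3) For each bus $i$, there are loads, admissible curves, and an AC equilibrium with $f\in\mathcal F$ such that $v_i=\hat v_i(\delta^*)$.

**Proof:** If $\boldsymbol\Omega\delta\ge\mu$, then $\boldsymbol\Omega\delta+\mathbf Kf\ge0$ on $\mathcal F$, and validity follows from (12.a).

Conversely, fix $i$ and take $f\in\mathcal F$ attaining $\mu_i$. Item 3 of Lemma II, with $y=y^{(i)}$, gives an equilibrium at which

$$\hat v_i(\delta)-v_i=\big((\boldsymbol\Omega\delta)_i-\mu_i\big)/\lambda_i.$$

This proves the necessity in item 1. Taking $\delta=\delta^*$ proves item 3.

For valid $\delta$ we have $\boldsymbol\Omega(\delta-\delta^*)\ge0$, so (12.b) gives the inequality in item 2. Two offsets with the properties in item 2 produce the same $\hat v$, and hence are equal by (5). ∎

For $\mathcal F=\{f:0\le f\le\bar f\}$, we have $\delta^*=\boldsymbol\Omega^{-1}\mathbf K^-\bar f$. This is the sign splitting of [11], applied to $\mathbf K$. The offset is linear in $\bar f$, and it is zero when the test of Theorem I is passed.

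The offset does not depend on the loads or on the droop references, which are the design variables of [1]. It can therefore be computed before the optimization. The constraint $\hat v(\delta^*)\le v^{max}$, with the curves evaluated at $\hat v$ as in (5), excludes overvoltage at every AC equilibrium with $f\in\mathcal F$. It accepts every design that any other valid offset accepts.

## IV. Limits in terms of the R/X range

In this section, $0<\rho_-<\rho_+$, and $\rho_l\in[\rho_-,\rho_+]$ for every line.

### A. Sharp loop-gain limits

Suppose that $\mathcal Y_l\subseteq[0,\alpha_l^p]\times[0,\alpha_l^q]$, and write $\alpha_l=(\alpha^p_l,\alpha^q_l)$. Define the loop gain $\kappa$ and two thresholds:

$$\kappa=\max_k\,2\sum_l\langle Z_{kl},\alpha_l\rangle,\qquad \kappa_q=\ln\frac{1+\rho_+^2}{\rho_+(\rho_+-\rho_-)},\qquad \kappa_p=\ln\frac{\rho_+(1+\rho_-^2)}{\rho_+-\rho_-}. \tag{14}$$

Exchanging the active and reactive coordinates replaces $[\rho_-,\rho_+]$ by $[1/\rho_+,1/\rho_-]$ and exchanges the two thresholds.

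**Theorem III:**

1) The feeder is conservative if $\kappa\le\min(\kappa_p,\kappa_q)$. If $\alpha^p=0$, then $\kappa\le\kappa_q$ suffices. If $\alpha^q=0$, then $\kappa\le\kappa_p$ suffices.

2) For every $\kappa'>\kappa_q$, there is a path feeder with $\alpha^p=0$ and $\kappa<\kappa'$ for which $\mathbf D(\alpha)$ has a negative entry. The same holds with $p$ and $q$ exchanged. Thus all three limits in item 1 are sharp.

3) For every $\varepsilon>0$, there is a path feeder with $\alpha^p=0$ and $\alpha^q_l=\varepsilon/\sum_kX_{kl}$ for which $\mathbf D(\alpha)$ has a negative entry.

The slopes in item 3 are a fraction $\varepsilon$ of the limit that [1] adopts from [3]. The spectral radius of $\mathbf A(\alpha)-\mathbf I$ is then at most $2\varepsilon$, because its columns sum to $2\varepsilon$. Hence no positive limit on this spectral radius can replace the limit on $\kappa$.

**Proof:** *Item 1.* Enlarging the slope sets only strengthens the claim, so let each $\mathcal Y_l$ be the full box. Put $B_l=\sum_{k\succeq l}\alpha_k$ and $\beta_l=2\langle z_l,B_l\rangle$. By (7), $0\le W_l\le B_l$. By (1), the sum of the $\beta_l$ along any path from the root is at most $\kappa$.

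Fix $i$. For $l\preceq i$, the vector $\sigma_l$ is a positive combination of impedances, so

$$\sigma_l>0,\qquad \rho_-\le\sigma_l^p/\sigma_l^q\le\rho_+. \tag{15}$$

For $l\not\preceq i$, put $t_l=-2c_l$. Since $0\in\mathcal Y$, (11) gives

$$\sigma_{up(l)}=\sigma_l+t_lz_l,\qquad 0\le t_l\le2\langle\sigma_l^+,B_l\rangle. \tag{16}$$

Assume that $\mathbf K_{im}<0$. By (11), $\langle z_m,\sigma_u\rangle<0$ for some $u\in\{m,up(m)\}$. Then $u\ne0$, and $u\not\preceq i$ by (15). Let $j$ be the last bus common to the paths to $u$ and $i$.

If $\sigma_u\le0$, repeated use of (16) gives $\sigma_j=\sigma_u$, which contradicts (15). Thus $\sigma_u$ has one positive and one negative component.

Suppose first that $\sigma_u^p<0<\sigma_u^q$. We show that this is impossible when $\kappa\le\kappa_q$. By (16), $\sigma^q_l>0$ on the path from $j$ to $u$. On this path, define $\eta_l=\rho_+-\sigma_l^p/\sigma_l^q$. The inequality $\langle z_m,\sigma_u\rangle<0$ gives

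$$\eta_u>\rho_++1/\rho_+=e^{\kappa_q}(\rho_+-\rho_-). \tag{17}$$

Consider a bus $l\ne j$ on the path with $\eta_l>\rho_+-\rho_-$. Then $\sigma_l^p<\rho_l\sigma_l^q$, so $\sigma_l^+\le(\sigma_l^q/x_l)z_l$. By (16), $t_lx_l\le\beta_l\sigma^q_l$. Therefore

$$\sigma^q_{up(l)}\le e^{\beta_l}\sigma_l^q,\qquad \eta_{up(l)}\sigma^q_{up(l)}=\eta_l\sigma_l^q+t_l(\rho_+x_l-r_l)\ge\eta_l\sigma_l^q.$$

It follows that $\eta_{up(l)}\ge e^{-\beta_l}\eta_l$. The $\beta_l$ sum to at most $\kappa_q$, so (17) allows this step to be repeated from $u$ up to $j$. We obtain $\eta_j>\rho_+-\rho_-$, which contradicts (15).

By symmetry, $\sigma_u^q<0<\sigma_u^p$ is impossible when $\kappa\le\kappa_p$. If $\alpha^p=0$, this second case is impossible for every $\kappa$: we have $B_l^p=0$, and (16) again gives $\sigma_j=\sigma_u$. Likewise, $\alpha^q=0$ excludes the first case. Thus $\mathbf K\ge0$ under each hypothesis of item 1, and Theorem I applies.

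*Items 2 and 3.* Take a path with $x_l=\nu^l$ for some $\nu>1$, with $\rho_1=\rho_-$, and with $\rho_l=\rho_+$ for $l\ge2$. Let $\mathcal Y_l=\{(0,\alpha_l^q)\}$ and $i=1$. For $l\ge2$, (7) and (9) give

$$\sigma_l^q=\frac{\sigma_{l-1}^q}{1+2x_lW_l^q},\qquad W_l^q\ge\alpha_l^q,\qquad \sigma_l^p-\rho_+\sigma_l^q=-2x_1(\rho_+-\rho_-).$$

Consequently,

$$\langle z_n,\sigma_l\rangle=2x_1x_n(1+\rho_+^2)\left(\sigma_l^q/\sigma_1^q-e^{-\kappa_q}\right).$$

By (11), $\mathbf D(\alpha)_{1n}=\mathbf K_{1n}/\lambda_1$ is negative whenever

$$\prod_{l=2}^{n-1}(1+2x_l\alpha_l^q)>e^{\kappa_q}. \tag{18}$$

For item 2, choose $b\in(\kappa_q,\kappa')$. Set $2x_l\alpha^q_l=b/(n-2)$ for $2\le l\le n-1$, and $\alpha_1^q=\alpha_n^q=0$. Then (18) holds for large $n$. Moreover,

$$\kappa=2\sum_lX_{ll}\alpha_l^q\le\frac{b\nu}{\nu-1}<\kappa'$$

for large $\nu$. The P-V statement follows by symmetry.

For item 3, take $\nu=2$. Then

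$$\sum_kX_{kl}=\sum_{k<l}X_{kk}+(n-l+1)X_{ll}<2x_l(n-l+2).$$

Thus $2x_l\alpha_l^q>\varepsilon/(n-l+2)$, and the product in (18) diverges as $n\to\infty$. ∎

These extremal feeders have geometrically growing line impedances. A particular feeder can remain conservative above the limits, and Theorem I decides whether it does.

### B. Size of the error

By (4), $\mathbf D^0f$ is the error of the lossless model when the injections are frozen at their AC equilibrium values. We compare the closed-loop error with it. Let $d$ be the largest number of lines on a path from the slack bus, and let $\gamma=\sqrt{\rho_+/\rho_-}$.

**Theorem IV:**

1) For admissible curves, every AC equilibrium satisfies $|\hat v(0)-v|\le\gamma^d\,\mathbf D^0f$.

2) If the feeder has only Q-V droop, or only P-V droop, then

$$-(\gamma^2-1)\mathbf D^0f\le\hat v(0)-v\le\mathbf D^0f.$$

3) There is $c_0>0$, depending only on $\rho_\pm$, with the following property. For every odd $d\ge3$, some path feeder of depth $d$ with nonincreasing affine curves has an AC equilibrium at which

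$$v_1-\hat v_1(0)\ge c_0\gamma^d(\mathbf D^0f)_1>0.$$

The proof is given in Appendix II. Items 1 and 2 hold for arbitrarily large slope sets. Item 3 alternates steep Q-V and P-V units and shows that the rate $\gamma$ cannot be reduced.

## V. Numerical illustration

### A. Checking the nominal slopes is not sufficient

Consider a transformer $z_1=(0.002,0.02)$ followed by a cable $z_2=(0.08,0.01)$, in p.u. Let $\mathcal Y_1=\{0\}$ and $\mathcal Y_2=[0,4]\times\{4\}$.

At the nominal slopes $y_2=(4,4)$, we have $\|\mathbf A(y)-\mathbf I\|_F\approx0.913$ and $\mathbf D(y)>0$. Both the norm condition and the sign condition of [1] hold there.

However, the sweep for $i=1$ gives $\sigma_1=(0.004,0.04)$ and $\varphi_2(\sigma_1)=4/27$. The maximum is attained with the P-V regulator inactive. We obtain

$$\boldsymbol\Omega=\begin{pmatrix}31/27&-4/27\\0&1\end{pmatrix},\qquad \mathbf K\approx10^{-4}\begin{pmatrix}4.04&-2.43\\4.04&72.2\end{pmatrix}.$$

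The feeder is therefore not conservative. For $0\le f\le\bar f$, the least offset is $\delta^*\approx(2.12\times10^{-4}\bar f_2,\ 0)$, so the repair costs very little voltage headroom in this example.

### B. Values of the gain limits

TABLE I evaluates (14) for several R/X ranges.

TABLE I. Sharp limits on the loop gain.

| $[\rho_-,\rho_+]$ | $\kappa_q$ | $\kappa_p$ |
|---|---|---|
| [0.8, 1.25] | 1.516 | 1.516 |
| [0.5, 2] | 0.511 | 0.511 |
| [1, 3] | 0.511 | 1.099 |
| [0.1, 8] | 0.028 | 0.023 |

The condition $\kappa<1$ makes the fixed-point iteration of (5) a contraction in the maximum norm. For the first range, it also guarantees the voltage bound. For the second range, it does not.

## VI. Conclusion

For balanced radial grids with monotone local droop and no line shunts, the validity of the lossless voltage bound is decided by the sign of one matrix. The same construction gives the least constant offset that restores the bound under current limits. We also obtained sharp loop-gain limits and the exact exponential rate at which combined P-V and Q-V control can amplify the linearization error.

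The necessity statements use loads of either sign, so a restricted load set may permit a less conservative offset. Conditions for the existence of an AC equilibrium, such as the remaining conditions of [1], are a separate matter.

## VII. Appendix I: Proof of Lemma I

Fix $i$. Summing (10) over a subtree gives $\sum_{k\succeq l}\boldsymbol\Omega_{ik}=c_l$. Hence

$$\sum_k\boldsymbol\Omega_{ik}=c_1=1,\qquad 2\sum_k\boldsymbol\Omega_{ik}Z_{kl}=2\sum_{m\preceq l}c_mz_m=\sigma_l. \tag{19}$$

**Item 3:** The formula for $\mathbf K$ follows from (4) and (19). For $l\not\preceq i$, (7) and (9) give

$$\langle\sigma_l,W_l\rangle+c_l=\big(1+2\langle z_l,W_l\rangle\big)\big(\langle\sigma_{up(l)},Y_l\rangle-\varphi_l(\sigma_{up(l)})\big).$$

The right-hand side is nonpositive for every $y$ and is zero for some $y$. This proves the second formula in (11).

**Item 1:** We first show that

$$\boldsymbol\Omega_{il}=-h_l(\sigma_l)\qquad\text{for } l\ne i. \tag{20}$$

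If $l\preceq i$ and $l\neq i$, this follows by substituting (9), for the children of $l$, into (10). Suppose that $l\not\preceq i$. The summands of $W_l$ in (7) depend on disjoint sets of buses, so they can be maximized separately in (11):

$$-c_l=h_l(\sigma_l)+\sum_{m\in ch(l)}\varphi_m(\sigma_l)=h_l(\sigma_l)-\sum_{m\in ch(l)}c_m.$$

This is again (20).

By (19), $\mathbf M(y)_{il}=\boldsymbol\Omega_{il}+\langle\sigma_l,y_l\rangle$. Therefore

$$\mathbf M(y)_{il}=\langle\sigma_l,y_l\rangle-h_l(\sigma_l)\le0\qquad\text{for } l\ne i. \tag{21}$$

Next, fix $y$ and define $w_0=1$ and $w_l=w_{up(l)}/(1+2\langle z_l,W_l\rangle)>0$. Then $Y_lw_{up(l)}=W_lw_l$. Induction from the leaves gives $W_lw_l=\sum_{k\succeq l}y_kw_k$, and hence

$$w_{up(l)}-w_l=2\Big\langle z_l,\sum_{k\succeq l}y_kw_k\Big\rangle.$$

Summing along paths from the root yields $\mathbf A(y)w=\mathbf 1$. By (19), $\mathbf M(y)w=\mathbf 1$.

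A matrix with nonpositive off-diagonal entries that maps a positive vector to a positive vector is invertible and has a nonnegative inverse [16, Ch. 6]. This proves item 1.

**Item 2:** Choose each $y^{(i)}_l$ as a vertex of $\mathcal Y_l$ that maximizes $\langle\sigma_l,\cdot\rangle$. By (21), $e_i^T\boldsymbol\Omega\mathbf A(y^{(i)})=\lambda_ie_i^T$, where

$$\lambda_i=c_i+h_i(\sigma_i)+\sum_{m\in ch(i)}\varphi_m(\sigma_i).$$

The functions $h_l$ and $\varphi_l$ are nonnegative on $\mathbb R^2_{\ge0}$. Induction along the path to $i$ shows that $\sigma_l>0$ and that $c_l$ is nondecreasing on this path. Thus $1\le c_l\le c_i\le\lambda_i$.

**Item 4:** By (7), the range of $W_l$ is the Minkowski sum of $\mathcal Y_l$ and the ranges of the $Y_m$, $m\in ch(l)$. The range of $Y_l$ is its image under an injective projective map with positive denominator. Such a map sends convex polygons to convex polygons and vertices to vertices.

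A planar Minkowski sum has at most as many vertices as its summands together, and it is obtained by sorting their edges. Thus all these ranges are polygons with $O(n)$ vertices, and they can be built in $O(n^2\log n)$ operations.

Each evaluation of $\varphi_l$ then takes $O(\log n)$ operations by binary search. One sweep (9) needs at most one evaluation per bus. By (10) and (11), the $n$ sweeps give both matrices. ∎

## VIII. Appendix II: Proof of Theorem IV

By (12.a), items 1 and 2 follow from the corresponding entrywise bounds on $\mathbf D(y)$. Fix $y$ and $i$, and apply Lemma I with the singleton sets $\mathcal Y_l=\{y_l\}$. With $\tau_l=\sigma_l/\lambda_i$, we have

$$\mathbf D(y)_{im}=\tfrac12\langle z_m,\tau_m+\tau_{up(m)}\rangle,\qquad 0<\tau_l\le2Z_{ll}\quad\text{for } l\preceq i.$$

If $m\preceq i$, this gives $0\le\mathbf D(y)_{im}\le\mathbf D^0_{im}$, as required. Otherwise, let $j$ be the last bus common to the paths to $i$ and $m$. Then

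$$\langle z_m,\tau_j\rangle\le2\langle z_m,Z_{jj}\rangle=\mathbf D^0_{im}. \tag{22}$$

For $l\not\preceq i$, write $\tau=\tau_{up(l)}$. By (7) and (9), $\tau_l$ is the convex combination of

$$\tau,\qquad (0,\ \tau^q-\tau^p/\rho_l),\qquad(\tau^p-\rho_l\tau^q,\ 0), \tag{23}$$

with weights proportional to $1$, $2r_lW^p_l$, and $2x_lW_l^q$.

**Item 1:** Use the norm $\|\tau\|=|\tau^p|+\sqrt{\rho_+\rho_-}\,|\tau^q|$. Each vector in (23) has norm at most $\gamma\|\tau\|$. Therefore $\|\tau_l\|\le\gamma^{d-1}\|\tau_j\|$ on the path from $j$ to $m$.

Let $a=\sqrt{\rho_+\rho_-}/\rho_m\in[1/\gamma,\gamma]$. Since $\tau_j>0$,

$$|\langle z_m,\tau_l\rangle|\le r_m\max(1,a)\|\tau_l\|,\qquad \langle z_m,\tau_j\rangle\ge r_m\min(1,a)\|\tau_j\|.$$

Together with (22), these give $|\mathbf D(y)_{im}|\le\gamma^d\mathbf D^0_{im}$.

**Item 2:** By symmetry, assume Q-V droop only, so that $W_l^p=0$. By (23), each step from $j$ towards $m$ keeps $\tau^q\ge0$ and subtracts a nonnegative multiple of $z_l$. Hence $\tau_l\le\tau_j$. Using also (15),

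$$\tau_l^p\ge\tau_j^p-\rho_+\tau_j^q\ge-(\gamma^2-1)\tau_j^p.$$

It follows that

$$-(\gamma^2-1)\langle z_m,\tau_j\rangle\le\langle z_m,\tau_l\rangle\le\langle z_m,\tau_j\rangle,$$

and (22) completes the argument.

**Item 3:** Take a path of $d$ lines with $x_l=1$. Let $\rho_l=\rho_-$ for odd $l$ and $\rho_l=\rho_+$ for even $l$. Set $y_1=y_d=0$. At the other buses, set $y_l=(0,t)$ for even $l$ and $y_l=(t,0)$ for odd $l$.

Since $Y_l\ge0$ and $2\langle z_l,Y_l\rangle<1$, we have $W_l=y_l+O(1)$ as $t\to\infty$. For $1<l<d$, the weights in (23) therefore concentrate on the third vector when $l$ is even, and on the second when $l$ is odd.

Take $i=1$, so that $\sigma_1=2(\rho_-,1)$. Applying (23) repeatedly gives

$$\sigma_{2k}\to\big(-2(\rho_+-\rho_-)\gamma^{2k-2},\ 0\big),\qquad 2\le 2k\le d-1.$$

Also, $\sigma_d=\sigma_{d-1}$ and $\lambda_1=1+\langle\sigma_1,Y_2\rangle\to2$. Since $\mathbf D^0_{1d}=2(1+\rho_-^2)$,

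$$-\frac{\mathbf D(y)_{1d}}{\mathbf D^0_{1d}}\to\frac{\rho_-(\rho_+-\rho_-)}{2(1+\rho_-^2)}\,\gamma^{d-3}.$$

Define $c_0$ so that this limit equals $2c_0\gamma^d$, and fix $t$ large enough that the ratio is at least $c_0\gamma^d$. Item 3 of Lemma II, with $f=\varepsilon e_d$ and small $\varepsilon>0$, gives the required equilibrium. ∎
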